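# A Short Proof of the Li–Barron Bound for Mixture Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Barron showed that a mixture built greedily from $k$ components comes within order $1/k$ of every convex combination, in Kullback-Leibler divergence and in log-likelihood, with the bound on density ratios entering only through its logarithm. Their proof rests on three special inequalities for the logarithm. We give a proof that uses only $\log y\le y-1$ and a variance computation. The idea is to weight this inequality by coefficients taken from the competing mixture, so that the error after a step is bounded by an affine function of the error before it. The theorem is obtained in full, with a slightly smaller constant and without assuming that the greedy optima are attained.

## 1 Introduction

Mixtures of Gaussians, and of other simple densities, can be fitted by adding one component at a time. The basic guarantee for this procedure is due to Li and Barron [1], and our purpose is to simplify its proof.

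Let $G=\{\phi_\theta:\theta\in\Theta\}$ be a family of probability densities on $\mathcal X$, jointly measurable in $\theta$ and $x$. Let $\mathcal C$ be the class of mixtures

$$g_P(x)=\int\phi_\theta(x)\,P(d\theta), \tag{1}$$

where $P$ ranges over probability measures on $\Theta$. Error is measured by $D(f\|g)=\int f\log(f/g)$. The first result concerns targets that are themselves mixtures.

**THEOREM 1** *If $f=g_P\in\mathcal C$, then for each $k\ge1$ some mixture $f_k$ of at most $k$ members of $G$ satisfies*

$$D(f\|f_k)\le\frac{\gamma_0\,c_{f,P}^2}{k}. \tag{2}$$

The constants are

$$c_{f,P}^2=\int c_{x,P}^2\,f(x)\,dx,\qquad c_{x,P}^2=\frac{\int\phi_\theta^2(x)\,P(d\theta)}{g_P^2(x)}, \tag{3}$$

and

$$\gamma_0=4a+6,\qquad a=\sup_{\theta_1,\theta_2,x}\log\frac{\phi_{\theta_1}(x)}{\phi_{\theta_2}(x)}. \tag{4}$$

When $f=g_P$, the number $c_{f,P}^2$ is the index $c_f^2$ of [1]. In place of $\gamma_0$, that paper has $\gamma=4[\log(3\sqrt e)+a]=4a+2+4\log3$, which is larger.

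There is nothing to prove if $a=\infty$, so we assume $a<\infty$. The components are then positive on a common set, which we take to be $\mathcal X$. For Gaussians of variance $\sigma^2$, with $x$ and $\theta$ in a $d$-dimensional cube of side $A$, one has $a\le dA^2/\sigma^2$ [1]. A proof giving $e^a$ in place of $a$ would therefore lose a factor exponential in the dimension.

The main theorem allows any target and any greedy sequence.

**THEOREM 2** *Let $f$ be a density. Suppose $f_1,f_2,\ldots\in\mathcal C$ satisfy, for $k\ge5$ and $\alpha_k=2/k$,*

$$D(f\|f_k)\le\inf_\theta D\big(f\,\|\,(1-\alpha_k)f_{k-1}+\alpha_k\phi_\theta\big)+\frac1{k^2}. \tag{5}$$

*Then for every $P$ and every $k\ge1$,*

$$D(f\|f_k)\le D(f\|g_P)+\frac{\gamma_0\,c_{f,P}^2}{k}. \tag{6}$$

The sequences considered in [1] satisfy (5), whether the new weight is fixed at $\alpha_k$, or is optimized, or the earlier components are refitted as well.

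Since $f_k$ does not depend on $P$, we may let $D(f\|g_P)$ tend to its infimum $D(f\|\mathcal C)$. Writing $c_{f,*}^2$ for the smallest limit of $c_{f,P}^2$ along such sequences, we obtain

$$D(f\|f_k)\le D(f\|\mathcal C)+\frac{\gamma_0\,c_{f,*}^2}{k}. \tag{7}$$

Section 2 contains the whole proof. Section 3 reads off the likelihood bound, and Section 4 comments on risk bounds and extensions.

## 2 An analysis of the iterative approximation

We treat approximation and estimation together. Let $F$ be any probability measure on $\mathcal X$. Fix $P$, write $g=g_P$, and put

$$\Delta(h)=\int\log\frac gh\,dF\quad(h\in\mathcal C),\qquad c^2=\int c_{x,P}^2\,F(dx).$$

Integrating $\phi_{\theta_1}\le e^a\phi_{\theta_2}$ against two mixing measures shows that $|\log(g/h)|\le a$ for all $h\in\mathcal C$. Hence $|\Delta|\le a$, and Fubini's theorem applies below. Under $P$, the ratio $\phi_\theta(x)/g(x)$ has mean $1$ and variance $c_{x,P}^2-1$. In particular $c^2\ge1$.

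Call a sequence $f_1,f_2,\ldots\in\mathcal C$ *greedy* if

$$\Delta(f_k)\le\inf_\theta\Delta\big((1-\alpha_k)f_{k-1}+\alpha_k\phi_\theta\big)+\frac1{k^2}\qquad(k\ge5). \tag{8}$$

Changing $P$ only adds a constant to $\Delta$, so this condition does not depend on $P$. Greedy sequences in which $f_k$ has at most $k$ components always exist: take $f_1,\ldots,f_4$ in $G$, and thereafter choose a $\theta$ that comes within $1/k^2$ of the infimum. We show that every greedy sequence satisfies

$$D_k:=\Delta(f_k)\le\frac{\gamma_0c^2}{k}\qquad(k\ge1). \tag{9}$$

The outline is that of Li and Barron [1], who adapted it from Jones [3], Barron [4], and Lee, Bartlett and Williamson [5]. One compares the greedy component with a random component drawn from $P$ and solves the resulting recursion. The difficulty lies in the bound for a single step. Arguments through $L_2$ distance or a bound on second derivatives are short, but they introduce powers of the density ratio or of a reciprocal lower bound on the densities (Zeevi and Meir [6], Zhang [7], Rakhlin, Panchenko and Mukherjee [8]). They do not give (6). Li and Barron avoid this loss with three inequalities for the remainder $r-1-\log r$, verified by monotonicity and case analysis, and a fourth inequality in the step size. That is the part we replace.

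The recursion we obtain, for $k\ge5$ and $\alpha=\alpha_k$, is

$$D_k\le(1-\alpha)D_{k-1}+\alpha^2\Big(a+\frac1{1-\alpha}\Big)(c^2-1)+\frac1{k^2}. \tag{10}$$

**The recursion implies (9).** For $k\le4$ we have $kD_k\le4a\le\gamma_0c^2$. For $k\ge5$, multiply (10) by $k(k-1)$ and use induction:

$$
\begin{aligned}
k(k-1)D_k&\le(k-2)(k-1)D_{k-1}+\Big(4a+4\,\frac{k-1}{k-2}\Big)(c^2-1)+1\\
&\le(k-2)\gamma_0c^2+\gamma_0(c^2-1)+1\;\le\;(k-1)\gamma_0c^2 .
\end{aligned}
$$

**Proof of the recursion.** Fix $x$, and let $E_\theta$ denote the average over $\theta\sim P$. Put

$$h=f_{k-1},\qquad h_\theta=(1-\alpha)h+\alpha\phi_\theta,\qquad m=1-\alpha+\alpha\frac{\phi_\theta}{g}.$$

Applying $\log y\le y-1$ to both logarithms in the middle expression below gives

$$
m\log\frac g{h_\theta}-(1-\alpha)\log\frac gh
\;=\;(1-\alpha)\log\frac h{h_\theta}+\alpha\frac{\phi_\theta}g\log\frac g{h_\theta}
\;\le\;\frac{(1-\alpha)h+\alpha\phi_\theta}{h_\theta}-m\;=\;1-m. \tag{11}
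$$

The variable $m$ is at least $1-\alpha$, and it has mean $1$ and variance $\alpha^2(c_{x,P}^2-1)$. Since $(m-1)^2/m=m-2+1/m$, the number $\delta=E_\theta(1/m)-1$ satisfies

$$0\le\delta=E_\theta\frac{(m-1)^2}{m}\le\frac{\alpha^2(c_{x,P}^2-1)}{1-\alpha}. \tag{12}$$

Divide (11) by $m$ and average over $\theta$. Then use $\log(g/h)\le a$ and (12):

$$
\begin{aligned}
E_\theta\log\frac g{h_\theta}&\le(1+\delta)(1-\alpha)\log\frac gh+\delta\\
&\le(1-\alpha)\log\frac gh+\alpha^2\Big(a+\frac1{1-\alpha}\Big)(c_{x,P}^2-1).
\end{aligned}\tag{13}
$$

Now integrate over $x$ with respect to $F$. The left side becomes $E_\theta\Delta(h_\theta)$, which is at least $D_k-1/k^2$ by (8). This proves (10), and hence (9).

**Proof of Theorems 1 and 2.** If $D(f\|g_P)=\infty$, then (6) is trivial. Otherwise let $F$ have density $f$, so that $\Delta(h)=D(f\|h)-D(f\|g_P)$. Then (5) is (8), and (6) is (9). For Theorem 1, take $f=g_P$ and the greedy sequence constructed after (8). ∎

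The device in (11) is the familiar one behind the log-sum inequality [9] and the lower bound used in the EM algorithm [10]. What we add is the choice of weights, which we have not seen used for this theorem. After division by $m$, they are the posterior probabilities of the two parts of $(1-\alpha)g+\alpha\phi_\theta$, the mixture obtained by updating the *competitor* $g$. Because they do not involve $h$, the bound is affine in $\log(g/h)$. This is why the constant contains $a$ rather than $e^a$.

## 3 A likelihood bound for greedy estimation

Given observations $X_1,\ldots,X_n\in\mathcal X$, write $L_n(h)=\frac1n\sum_i\log h(X_i)$. Suppose that estimates $\hat f_k\in\mathcal C$ satisfy

$$L_n(\hat f_k)\ge\sup_\theta L_n\big((1-\alpha_k)\hat f_{k-1}+\alpha_k\phi_\theta\big)-\frac1{k^2}\qquad(k\ge5). \tag{14}$$

This is implied by condition (24) of [1].

Take $F$ to be the empirical distribution. Then $\Delta(h)=L_n(g_P)-L_n(h)$ and (14) is (8). So (9) gives, for every $P$ and every $k\ge1$,

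$$L_n(\hat f_k)\ge L_n(g_P)-\frac{\gamma_0}{k}\cdot\frac1n\sum_{i=1}^nc_{X_i,P}^2. \tag{15}$$

This is inequality (21) of [1], with $\gamma_0$ in place of $\gamma$. It also holds for any maximizer of the likelihood over $k$-component mixtures, since such a maximizer does at least as well as a greedy mixture with $k$ components.

## 4 Remarks on risk bounds and extensions

Suppose the $X_i$ are drawn from $f$ and that $\hat f_k$ is measurable in the data. Taking expectations in (15) and passing to the limit as in (7) yields

$$E\,\frac1n\sum_{i=1}^n\log\frac{f(X_i)}{\hat f_k(X_i)}\le D(f\|\mathcal C)+\frac{\gamma_0\,c_{f,*}^2}{k}. \tag{16}$$

Going from this in-sample bound to the risk $E\,D(f\|\hat f_k)$ requires a separate argument that controls the metric entropy of $G$. Li and Barron state the resulting risk bounds in their Section 4 and refer to Li [2] for the proof. We neither use nor reprove those consequences.

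Brinda [11], as reported by Lardy, Grünwald and Harremoës [12], relaxed the uniform bound on density ratios to an integrability condition and used the steps $\alpha_k=2/(k+1)$. The paper [12] extends this to targets at infinite divergence from $\mathcal C$. The present proof also gives bounds of this kind, though we do not claim the numerical factor stated in [12].

Indeed, (9) never refers to $D(f\|\mathcal C)$, and (13) is proved one point at a time. For positive components we may therefore replace $a$ by any finite measurable $a(x)\ge\sup_{\theta_1,\theta_2}\log[\phi_{\theta_1}(x)/\phi_{\theta_2}(x)]$. The same induction gives

$$\Delta(f_k)\le\frac1k\int\big(4a(x)+6\big)\,c_{x,P}^2\,F(dx) \tag{17}$$

whenever the integral is finite. For the steps $2/(k+1)$, one multiplies the recursion by $k(k+1)$ instead of $k(k-1)$ and reaches the same bound.
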